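# The Price of a Private Task in Two-Entity Assisted Gaussian Regression

Claude

*Autonomous unpublished manuscript*

***Abstract*—Assisted learning aims to give a learner the accuracy of pooled data while the helper keeps its data and the learner keeps its task. We determine how far these aims are compatible when two entities fit a Gaussian linear model with $n$ objects and $p$ helper features. Protocols may use any number of rounds and arbitrary messages. The task, meaning the regression coefficient, must be hidden from a computationally unbounded helper that is free to perturb its own input. For a fixed signal level and $p=o(n)$, the best asymptotic efficiency of a protocol that hides the task and leaks $R$ nats per feature entry is exactly $1-e^{-2R}$. It is attained with the learner sending nothing. If a protocol does better by a fixed margin, a helper that adds a little noise to its features recovers the task direction, up to sign, at the pooled-data rate with probability bounded away from zero. We also find the optimal risk, up to universal constants, for all sample sizes and data-leakage budgets, signal levels up to $1/2$, and task-leakage budgets between one nat and a small multiple of $p$. For weak signals, it is attained by blending the task with decoys.**

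***Index Terms*—Assisted learning, information leakage, interactive protocols, task privacy, vertically partitioned data.**

## I. INTRODUCTION

Organizations that observe different variables on the same population can improve one another's predictions, but both sides have something to lose. The helper's asset is its data. The learner's asset is its task, since a helper that discovers which combination of its features predicts the learner's response can make those predictions for itself.

Assisted learning [2] and its reciprocal form, parallel assisted learning (PAL) of Wang et al. [1], were designed for this situation. PAL approaches the performance of an oracle that pools the data, although no entity transmits its features or labels. This guarantee concerns what is transmitted, and leaves open what can be inferred. For instance, a helper that fits the learner's residual obtains a model of the learner's task. One may hope that more elaborate blending, or more rounds, would close the gap. This leads to the following question. *How much of its data must a helper give up in order to assist with a task that it is not allowed to learn?*

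We answer this question for two entities and Gaussian linear regression, over all interactive protocols. Privacy is information-theoretic, and the learner cannot verify that the helper feeds its exact features into the protocol. The answer has two regimes, illustrated below and revisited in Section III.

*Example 1:* A drug developer seeks help from a laboratory whose markers explain a substantial part of a confidential outcome. In our model, no protocol that hides the relevant combination of markers is asymptotically better than one in which the laboratory simply releases noisy data.

*Example 2:* A trading firm seeks help from a vendor whose very large dataset explains a tiny part of the firm's target. Here the firm can hide its task among decoys, and the vendor discloses far less.

### A. Contributions

This work makes three contributions, all in the setting just described.

- First, we find the exact exchange rate between accuracy and disclosure for a fixed signal level and $p=o(n)$. A protocol that hides the task and leaks $R$ nats per entry has asymptotic efficiency at most $1-e^{-2R}$, and this is attained (Theorem 1). Constant efficiency thus costs $\Omega(np)$ nats, compared with $O(p)$ nats without task privacy.
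- Second, we show that the limit is all-or-nothing. Against any protocol that exceeds it by a fixed margin, we construct an attack that recovers the task direction, up to sign, at the oracle rate with probability bounded away from zero. The attacker adds noise to its features and then follows the protocol faithfully.
- Third, we determine the three-way trade-off among risk, data leakage, and task leakage up to universal constants, for signal levels up to $1/2$ and task leakage between $1$ and $cp$ nats (Theorem 2). This identifies when blending labels, the central operation of PAL, reduces the necessary disclosure.

### B. Related Work

The theory of assisted learning has mainly established oracle performance for particular protocols [1]–[5]. Model imitation [6] and label leakage [7] have been demonstrated through attacks on particular protocols. Our attack applies to every protocol that exceeds the limit.

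The closest statistical results are those of Auddy, Cai, and Chakraborty [8], who obtain minimax rates for vertically partitioned regression under record-level differential privacy and show that interaction helps. Their constraint does not hide the regression coefficient from either party. Estimation of a correlation under communication constraints goes back to Zhang and Berger [9], and Hadar et al. [10] solved the interactive scalar problem. The bound in [10] concerns the total information sent by both parties. Such a bound cannot give $\Omega(np)$ here, because the learner could just send its $n$ labels.

The closest conceptual precedent is the theorem that information-theoretic single-server private retrieval requires communication linear in the size of the database [11]. There the query is independent of the database. Here the labels are correlated with the features, and only their population relationship is secret. Narayanan et al. [12] rule out two-party testing with nearly zero leakage about the samples, whereas we allow leakage of order $np$. Private sequential learning [13] hides a target from an observer who sees the queries but not the responses. To our knowledge, the trade-offs below have not been obtained before.

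Several ingredients are borrowed. Splitting Gaussian data by added noise is known as data fission [14]. Lemma 4 begins with the van Trees argument [15]. Lemma 9 is an asymmetric relative of the inequality of Chakrabarti and Regev [16], from whom we take the idea of combining correlations $t$ and $-t$. Masking labels by secret linear maps appears in [17], [18], and our analysis of it uses the second-moment method for spiked models [19].

Section II gives the formulation, protocols, and theorems. Section III evaluates the bounds in the two examples, and Section IV concludes. Proofs are in the appendices.

## II. GENERAL DESCRIPTION OF TASK-PRIVATE ASSISTANCE

### A. Notation

Let $p\ge2$ and $q=p-1$, and let $\mathbb S$ be the unit sphere of $\mathbb R^p$. We write $|\cdot|$ for the Euclidean or Frobenius norm and $\|\cdot\|$ for the operator norm. A vector or matrix is *standard Gaussian* if its entries are independent $N(0,1)$. Mutual information $I$ and relative entropy $D$ are in nats. The letters $c,C$ denote positive constants, universal unless stated otherwise.

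### B. Problem Formulation

The learner A holds labels $y\in\mathbb R^n$. The helper B holds collated features $X\in\mathbb R^{n\times p}$. Further data on both sides are considered in Subsection II-F.

*Assumption 1:* At signal level $\rho\in[0,1)$,
$$y=X\theta+\sigma z,\qquad \theta=\rho v,\qquad \sigma^2=1-\rho^2, \tag{1}$$
where $v$ is uniform on $\mathbb S$, $X$ and $z$ are standard Gaussian, and the three are independent.

We call $\theta$ the *task*. Neither dataset alone carries any information about it.

A *protocol* has an arbitrary finite number of rounds. Each message is a measurable function of the sender's data, its private random seed, a public seed, and the earlier messages. The seeds are independent of each other and of the data, and messages may be real-valued. The transcript $\Pi$ consists of the public seed and all messages. Finally, A outputs $\hat\theta=\hat\theta(y,\Pi)$. Its private seed is independent of $\theta$ given $(y,\Pi)$, so using the seed at this step cannot help.

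At each signal level, a protocol has three characteristics.

- *Risk:* $r(\rho)=\mathbb E|\hat\theta-\theta|^2$. For fixed $\rho>0$ and $p=o(n)$, the oracle risk is $(1+o(1))\sigma^2q/n$. We therefore define the *efficiency* as $\mathrm{eff}(\rho)=\sigma^2q/(n\,r(\rho))$.
- *Data leakage:* $L(\rho)=I(X;\Pi\mid v,Xv,y)$. This counts only information about the $nq$ coordinates of $X$ that are irrelevant to the task. It is at most $I(X;\Pi\mid y)$, which is at most $\log 2$ times the number of bits B sends. Our lower bounds therefore hold for those measures too.
- *Task leakage:* $T(\rho)$ is the supremum, over all strategies of B against an honest A, of the mutual information between $\theta$ and everything B sees.

Our protocols protect against every strategy of B. Our lower bounds use only the following one.

*The noise-adding helper:* Fix $0<\rho<\rho_*<1$. Suppose that the data have level $\rho_*$, and write $X^*$ for B's features. B draws a standard Gaussian matrix $G$ and runs the protocol faithfully on
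$$X=(\rho/\rho_*)X^*+(1-\rho^2/\rho_*^2)^{1/2}G. \tag{2}$$
Then $(v,X,y,\Pi)$ has exactly the law of an honest run at level $\rho$, so A cannot distinguish the two situations. The noise is arbitrarily small when $\rho_*$ is close to $\rho$. This behavior falls within the augmented semi-honest model [20]. It is also what a well-meaning helper does when it perturbs its records to protect them.

### C. Two Protocols

In the first protocol, B releases a noisy copy of its features, which A uses as an instrumental variable.

> **Algorithm 1: Instrument Release** (for $p\le n$, with parameter $d\in(0,1)$)
>
> 1. B sends $\tilde X=\sqrt d\,X+\sqrt{1-d}\,G_1$.
> 2. With $U=\tilde X(\tilde X^{\mathsf T}\tilde X)^{-1/2}$, B sends the $p\times p$ matrix $W=U^{\mathsf T}X+\sqrt{p/n}\,G_2$.
> 3. A computes $W^{-1}U^{\mathsf T}y$ and rescales it to length $\rho$.
>
> Here $G_1,G_2$ are private, independent, standard Gaussian matrices.

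Step 2 leaks little, but it prevents the unreleased part of $X$ from acting as additional regression noise.

The second protocol blends labels, as PAL does, but with many decoys and secret weights.

> **Algorithm 2: Decoy Blending** (with integer parameter $1\le m\le n$)
>
> 1. A draws standard Gaussian decoy labels $y_2,\dots,y_m$ and a uniformly random $m\times m$ orthogonal matrix $\Omega$. It sends $Y=[y,y_2,\dots,y_m]\Omega$.
> 2. B sends $W=Y^{\mathsf T}X+\sqrt n\,G$, where $G$ is private and standard Gaussian.
> 3. A outputs $W^{\mathsf T}a/n$, where $a$ is the unit vector with $Ya=y$.

*Proposition 1:* Under Assumption 1, Algorithm 2 satisfies
$$r(\rho)\le\frac{3p}{n},\qquad L(\rho)\le\frac{mq}2,\qquad I(X;\Pi\mid y)\le\frac{mp+(n+1)\rho^2}{2}.$$
If $\rho\le1/2$, it also satisfies $T(\rho)\le 3\rho^4n^2/(2m)$.

The case $m=1$ shows that $q/2$ nats suffice for constant efficiency when the task need not be hidden.

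### D. The Exact Price of Task Privacy

***Theorem 1:*** *Under Assumption 1, fix $0<\rho<\rho_*<1$ and $R>0$, and let $n\to\infty$ with $2\le p=o(n)$.*

*(a) For a suitable $d$, Algorithm 1 has $L(\rho)\le Rnq$, zero task leakage at every level, and $\mathrm{eff}(\rho)\ge1-e^{-2R}-o(1)$.*

*(b) Suppose that a sequence of protocols has $L(\rho)\le Rnq$ and $\mathrm{eff}(\rho)\ge1-e^{-2R}+\eta$ for a fixed $\eta\in(0,1)$. Then, on data of level $\rho_*$, the noise-adding helper has an estimator $\tilde v$ such that, for all large $n$,*
$$\mathbb P\Big(\min_\pm|\tilde v\pm v|^2\le C\frac pn\Big)\ge\frac{\eta^2}{20},$$
*where $C$ depends only on $\rho,\rho_*,\eta$. Moreover, $T(\rho_*)\ge(\eta^2/100)\,p\log(n/p)$ for all large $n$.*

*(c) If $L(\rho)\le Rnq$ and $\mathrm{eff}(\rho)\to1$, then on data of level $\rho_*$ the noise-adding helper achieves $\min_\pm|\tilde v\pm v|^2=O_P(p/n)$.*

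*Consequently, among protocols with $L(\rho)\le Rnq$ and $T(\rho_*)=o(p\log(n/p))$, the largest limiting efficiency is exactly $1-e^{-2R}$.*

*Intuitive explanations:* To beat the limit, A must get B to reveal $X$ more precisely along A's noise vector $z$ than along a typical direction of $\mathbb R^n$. The pattern of what B has revealed then points toward $z$. The part of $X^*$ held back in (2) is correlated with $z$ only in the feature direction $v$. Comparing it with that pattern produces a matrix with a spike at $v$. The pattern itself depends on $v$, but B can search over $e^{o(n)}$ candidates without losing the spike.

*Remark 1 (Meaning of the limit):* By Gaussian rate-distortion theory, $1-e^{-2R}$ is the largest fraction of the features' variance that can be reconstructed from $R$ nats per entry. Algorithm 1 does let A reconstruct this fraction. Thus, to deliver 90% efficiency on a hidden task, B must leak as much information as a copy containing 90% of the variance of its data.

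*Remark 2 (All or nothing):* Handing $y$ to B would give task leakage of order $p\log(n/p)$. By part (b), exceeding the limit by any fixed margin already leaks this order. The sign ambiguity is unavoidable, since A can secretly replace $y$ by $-y$.

### E. Weak Signals and the Value of Blending

Let $r^*$ be the infimum of $\sup_{\rho\le\bar\rho}r(\rho)$ over all protocols that satisfy $L(\rho)\le\bar L$ and $T(\rho)\le\bar T$ for every $\rho\le\bar\rho$.

***Theorem 2:*** *There are universal constants $c,C>0$ such that the following holds under Assumption 1. For all $n\ge1$, $0<\bar\rho\le1/2$, $\bar L\ge0$, and $1\le\bar T\le cp$,*
$$c\min\Big\{\bar\rho^2,\frac p{n_e}\Big\}\le r^*\le C\min\Big\{\bar\rho^2,\frac p{n_e}\Big\},\qquad n_e=\min\Big\{n,\ \frac{\bar L}p+\frac1{\bar\rho^2}\sqrt{\frac{\bar L\bar T}p}\Big\}.$$

The term $\bar L/p$ in the effective sample size $n_e$ is attained by releasing noisy rows. The other term is attained by Algorithm 2. Hence two messages are always enough, up to constants.

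When $n\bar\rho^2/p$ is large, the data leakage needed to come within a constant factor of the oracle risk has order
$$p\,\min\{n,\ \bar\rho^4n^2/\bar T\}.$$
In the range of the theorem, blending therefore saves more than a constant factor exactly when $\bar\rho^2\ll\sqrt{\bar T/n}$.

### F. Reciprocal Tasks, Prediction, and Scope

*Remark 3 (Reciprocal assistance):* Suppose that A and B also hold data $s_a$ and $s_b$, with any known joint law, independent of $(v,X,z)$. Let A's label be $y+h(s_a,s_b)$ for a fixed function $h$. For example, $s_a$ may be A's features, and $s_b$ may contain a label of B that depends on them. Any protocol in this setting can be simulated in ours by placing $s_b$ in the public seed and letting A sample $s_a$ given $s_b$. The view of B is unchanged. The lower bounds of both theorems thus hold with $L$ replaced by the information that A gains about $(X,s_b)$.

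*Remark 4 (Prediction stage):* In PAL, A receives predictions rather than a coefficient. Suppose that it obtains predictions $\hat y^f$ for $N$ future objects whose standard Gaussian features $X^f$ are held by B, with $N/(p+\log n)\to\infty$. Place $X^f$ in the public seed, regress $\hat y^f$ on $X^f$, and project onto the unit ball. By (F1) in Appendix A, this estimator has risk at most $(1+o(1))\mathbb E|\hat y^f-X^f\theta|^2/N+o(1/n)$. So Theorem 1(b) and (c) also apply to prediction error, with leakage about $(X,X^f)$ counted over both stages.

*Remark 5 (Scope):* The attack is not claimed to be computationally efficient. Our results therefore do not limit protocols based on computational assumptions [21], or those that use an additional non-colluding party. The lower bounds also do not cover a helper that is guaranteed to use its exact features and only reads the transcript.

## III. NUMERICAL ILLUSTRATION

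The values in this section are computed from the bounds above. No simulation is involved.

For Example 1, Theorem 1 gives the following asymptotic prices at any fixed signal level.

| Efficiency on a hidden task | 50% | 90% | 99% |
|---|---|---|---|
| Leakage in bits per entry | 0.50 | 1.66 | 3.32 |

For Example 2, take $n=10^8$, $p=10$, and $\rho^2=10^{-5}$. With $m=2\times10^6$, Algorithm 2 has risk at most $0.03\rho^2$, task leakage at most $0.75$ nats, and data leakage at most $9\times10^6$ nats. Releasing $X+G$ gives the same risk bound but leaks about $3.1\times10^8$ nats. The saving is in leakage only, since the blended matrix is large.

## IV. CONCLUSION

In two-entity Gaussian regression with a fixed signal level and $p=o(n)$, hiding the task from a helper that may perturb its input removes the asymptotic benefit of interaction. The helper must then leak information in proportion to the size of its dataset. Weak signals behave differently, and decoy blending is optimal for them up to constants. Open problems include helpers bound to their exact features, correlated feature blocks across entities, and the exact limit when $p$ is proportional to $n$.

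## APPENDIX A
## PRELIMINARIES

We use the following standard facts from [22]. Here $G$ is a standard Gaussian $n\times p$ matrix and $t>0$.

**(F1)** If $p\le n$, all singular values of $G$ are within $\sqrt p+t$ of $\sqrt n$, except with probability $2e^{-t^2/2}$.

**(F2)** Fix a symmetric $Q$ with $\|Q\|\le K$ and a vector $x$. Except with probability $3e^{-t}$,
$$\|G^{\mathsf T}QG-(\operatorname{tr}Q)I\|\le CK\big(\sqrt{n(p+t)}+p+t\big),\qquad |G^{\mathsf T}Qx|\le K|x|(\sqrt p+\sqrt{2t}).$$
The first bound is the Hanson–Wright inequality applied on a $1/4$-net.

**(F3)** (Davis–Kahan.) If $a>0$ and $E$ is symmetric, a top unit eigenvector $\tilde v$ of $avv^{\mathsf T}+E$ satisfies $\min_\pm|\tilde v\pm v|\le2^{3/2}\|E\|/a$.

Let $V\in\mathbb R^{p\times q}$ be an orthonormal basis of $v^\perp$, chosen measurably in $v$. Put
$$u=Xv,\qquad X_\perp=XV,\qquad H=(v,u,\Pi).$$

*Lemma 1:* Given $H$, the variables $X_\perp$ and $z$ are independent. Also, $L(\rho)=I(X_\perp;\Pi\mid v,u)$.

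*Proof:* Given $(v,u)$ and the public seed, the pair ($X_\perp$, B's seed) is independent of the pair ($z$, A's seed). Each message is a function of one pair and of variables already conditioned on. Conditioning on it therefore preserves independence. The chain rule then gives $L(\rho)=I(X_\perp;\Pi,z\mid v,u)=I(X_\perp;\Pi\mid v,u)$. ∎

*Lemma 2:* If an event has probability $\pi$ under the joint law of $(\xi,\zeta)$, and probability at most $\delta$ under the product of the marginals, then $\pi\log(1/\delta)\le I(\xi;\zeta)+\log2$.

*Proof:* Apply the data-processing inequality to the indicator of the event. ∎

*Lemma 3:* Let $\kappa^2=(\rho_*^2-\rho^2)/(2\sigma^2)$, with $\sigma^2=1-\rho^2$. Define $X$ by (2) and $z$ by (1). The noise-adding helper can form standard Gaussian matrices $X',X''$ with the following properties.

1. For each $Z\in\{X',X''\}$, we have $Zv=\kappa z+\sqrt{1-\kappa^2}\,N_Z$, where $[N_Z,ZV]$ is standard Gaussian and independent of $(v,X,z,\Pi)$.
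2. $X''V$ is independent of $(v,X,z,\Pi,X',X''v)$.

*Proof:* Let $a=\rho/\rho_*$ and $X^\circ=\sqrt{1-a^2}X^*-aG$. With a fresh standard Gaussian $G'$, let $X',X''=(X^\circ\pm G')/\sqrt2$. Then $X,X',X''$ are independent standard Gaussian matrices, and
$$X^*=aX+\sqrt{(1-a^2)/2}\,(X'+X'').$$
If $z^*$ denotes the original noise, then $z=\kappa(X'v+X''v)+\sigma^{-1}(1-\rho_*^2)^{1/2}z^*$. Given $v$, this is standard Gaussian and independent of $(X,X'V,X''V)$. The claims follow by Gaussian regression, since $\Pi$ depends only on $(X,y)$ and independent seeds. ∎

## APPENDIX B
## PROOF OF THEOREM 1

### Part (a)

A sends nothing, so the task leakage is zero. Put $\varepsilon^2=p/n$. Given $(\tilde X,v,u)$, each entry of $U^{\mathsf T}X$ has variance at most one. Hence
$$L(\rho)\le\frac{nq}2\log\frac1{1-d}+\frac{p^2}2\log(1+n/p).$$
The last term is $o(nq)$, so $L(\rho)\le Rnq$ for some $d=1-e^{-2R}-o(1)$.

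Write $X=\sqrt d\,\tilde X+\sqrt{1-d}\,G_3$, with $G_3$ standard Gaussian and independent of $\tilde X$. Then
$$W=\sqrt d(\tilde X^{\mathsf T}\tilde X)^{1/2}+\sqrt{1-d}\,U^{\mathsf T}G_3+\varepsilon G_2,\qquad W^{-1}U^{\mathsf T}y-\theta=W^{-1}\xi,$$
where $\xi=\sigma U^{\mathsf T}z-\varepsilon G_2\theta$. Given $v$, the vector $\xi$ is $N(0,(\sigma^2+\varepsilon^2\rho^2)I)$.

Apply (F1) with $t=(np)^{1/4}$. Outside an event of probability $o(1/n)$, both $\|W-\sqrt{dn}\,I\|$ and $|\xi|$ are $O(t)=o(\sqrt n)$. Linearizing the rescaling step then gives
$$\hat\theta-\theta=(dn)^{-1/2}\{(I-vv^{\mathsf T})\xi+o(|\xi|)\},$$
with a uniform remainder. Since $|\hat\theta-\theta|\le2$ always, $r(\rho)\le(1+o(1))\sigma^2q/(dn)$. ∎

### Parts (b) and (c)

Define
$$\mu=\mathbb E[X_\perp\mid H],\qquad \Lambda=q^{-1}\,\mathbb E[(X_\perp-\mu)(X_\perp-\mu)^{\mathsf T}\mid H].$$
The $n\times n$ matrix $\Lambda$ describes what the transcript has left undisclosed. Accuracy makes $z^{\mathsf T}\Lambda z$ small, while limited leakage keeps its trace large.

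*Lemma 4:* For every protocol and $\rho\in(0,1)$, with $r=r(\rho)$,
$$0\le\mathbb E\,z^{\mathsf T}\Lambda z\le n-\frac{\sigma^2q}{r}\Big(1-\frac{\sqrt r}\rho\Big)_+^2 .$$

*Proof:* The right side is nondecreasing in $r$, so we may project $\hat\theta$ onto the ball of radius $\rho$. The gradient on $\mathbb S$ of the log-likelihood of $(X,y)$ is $S=(\rho/\sigma)VX_\perp^{\mathsf T}z$.

For fixed $w$, the vector field $(I-vv^{\mathsf T})w$ on $\mathbb S$ has divergence $-q\langle w,v\rangle$. Take $w=\mathbb E[\hat\theta\mid X,y]$, which is an average over the seeds only. Integration by parts on $\mathbb S$ gives
$$\mathbb E\langle S,\hat\theta\rangle=q\,\mathbb E\langle\hat\theta,v\rangle\ge q(\rho-\sqrt r).$$
Now $S\perp\theta$, and $\hat\theta-\theta$ is a function of $(H,z)$. By Lemma 1, $\mathbb E[S\mid H,z]=(\rho/\sigma)V\mu^{\mathsf T}z$. The Cauchy–Schwarz inequality yields
$$\mathbb E|\mu^{\mathsf T}z|^2\ge\sigma^2q^2(1-\sqrt r/\rho)_+^2/r.$$
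Finally, Lemma 1 gives $nq=\mathbb E|X_\perp^{\mathsf T}z|^2=\mathbb E|\mu^{\mathsf T}z|^2+q\,\mathbb E\,z^{\mathsf T}\Lambda z$. ∎

*Lemma 5:* Suppose that $L(\rho)\le Rnq$. Let $Q$ be $\Lambda$ with its eigenvalues capped at $K\ge1$. Then
$$\mathbb E\log\det Q\ge-n(2R+1/K),\qquad \mathbb E\operatorname{tr}Q\ge n(e^{-2R}-1/K).$$

*Proof:* By Lemma 1, the differential entropy of $X_\perp$ given $H$ is $(nq/2)\log(2\pi e)-L(\rho)$. It is at most $(q/2)\mathbb E\log\det(2\pi e\Lambda)$, by subadditivity over columns, the Gaussian maximum-entropy bound, and concavity of $\log\det$. Thus $\mathbb E\log\det\Lambda\ge-2Rn$.

The first claim follows from $\log\lambda\le\log\min(\lambda,K)+\lambda/K$ and $\mathbb E\operatorname{tr}\Lambda\le n$. Jensen's inequality then gives $\mathbb E\operatorname{tr}Q\ge ne^{-2R-1/K}$, which implies the second. ∎

Write $\Delta(Q,z)=\operatorname{tr}Q-z^{\mathsf T}Qz$. The next lemma turns a large value of $\Delta$ into an attack.

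*Lemma 6:* Let $Q=Q(v,u,\Pi)$ be measurable, with $0\preceq Q\preceq KI$ for all arguments and $K$ fixed. In the setting of Theorem 1, the noise-adding helper has an estimator $\tilde v$ such that, for all fixed $\beta,\epsilon>0$,
$$\mathbb P\big(\min_\pm|\tilde v\pm v|^2\le Cp/n\big)\ge\mathbb P\big(\Delta(Q,z)\ge\beta n\big)-\epsilon-o(1),$$
where $C$ depends only on $K,\kappa,\beta,\epsilon$.

*Proof:* Let $\pi=\mathbb P(\Delta(Q,z)\ge\beta n)$. We may work on the event $|z|^2,|X''v|^2\le2n$, whose probability tends to one.

*Step 1: a list of candidates.* For $w\in\mathbb S$, put $Q_w=Q(w,Xw,\Pi)$, which B can compute, and $z_w=(y-\rho Xw)/\sigma$. Let $P_X$ project onto the column space of $X$. Define the following set, which is determined by $(X,y,\Pi)$:
$$\mathcal W=\{w:\ \Delta(Q_w,z_w)\ge\beta n,\ |P_Xz_w|^2\le\sqrt{np}\}.$$
Since $\mathbb E|P_Xz|^2=p$, we have $\mathbb P(v\in\mathcal W)\ge\pi-o(1)$. The Gaussian maximum-entropy bound and Jensen's inequality give
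$$I(v;X,y,\Pi)=I(v;y\mid X)\le I_n:=\frac p2\log\Big(1+\frac{n\rho^2}{p\sigma^2}\Big)=o(n).$$
Let $s=\sqrt{n(I_n+1)}=o(n)$. By Lemma 2, the probability that $v\in\mathcal W$ while $\mathcal W$ has uniform measure at most $e^{-s}$ is at most $(I_n+\log2)/s=o(1)$.

B draws $\lceil e^{2s}\rceil$ independent uniform points $w_i$ and sets $Q_i=Q_{w_i}$. With probability at least $\pi-o(1)$, both $v$ and some $w_i$ lie in $\mathcal W$. Since $z_{w_i}-z$ lies in the column space of $X$, its norm is then at most $2(np)^{1/4}=o(\sqrt n)$. On this event,
$$\max_i\Delta(Q_i,z)\ge\beta n-o(n). \tag{3}$$

*Step 2: selection.* For $Z\in\{X',X''\}$, let $M_i(Z)=(\operatorname{tr}Q_i)I-Z^{\mathsf T}Q_iZ$. By Lemma 3, $Z=\kappa zv^{\mathsf T}+G\Gamma$, where $\Gamma=(I-\kappa^2vv^{\mathsf T})^{1/2}$ and $G$ is standard Gaussian and independent of $v$, $z$, and the $Q_i$. Expanding,
$$M_i(Z)-\kappa^2\Delta(Q_i,z)vv^{\mathsf T}=-\Gamma\{G^{\mathsf T}Q_iG-(\operatorname{tr}Q_i)I\}\Gamma-\kappa\{vz^{\mathsf T}Q_iG\Gamma+\Gamma G^{\mathsf T}Q_izv^{\mathsf T}\}.$$
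Apply (F2) with $t=3s$ and a union bound. With probability $1-o(1)$, the right side has norm $o(n)$, uniformly over $i$ and both choices of $Z$.

B selects the index $j$ that maximizes the largest eigenvalue of $M_j(X')$. When (3) also holds, $\Delta(Q_j,z)\ge\beta n-o(n)$, and hence $v^{\mathsf T}M_j(X'')v\ge\kappa^2\beta n/2$ for large $n$.

*Step 3: estimation.* B outputs a top unit eigenvector of $M=M_j(X'')$. By Lemma 3, $X''V$ is independent of $(Q_j,X''v)$. Apply (F2) with $t=\log(3/\epsilon)$. Except with probability $\epsilon$, both $\|V^{\mathsf T}MV\|$ and $|V^{\mathsf T}Mv|$ are at most $C_\epsilon K\sqrt{np}$. Now (F3), with $a=v^{\mathsf T}Mv$, gives the claim. ∎

*Proof of (b):* Take $Q$ from Lemma 5 with $K=4/\eta$. The efficiency assumption implies $r\le q/(\eta n)\to0$. Since $Q\preceq\Lambda$, Lemmas 4 and 5 give, for large $n$,
$$\mathbb E\Delta(Q,z)\ge n\{\eta-1/K-o(1)\}\ge\eta n/2.$$
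As $\Delta(Q,z)\le Kn$, we obtain $\mathbb P(\Delta(Q,z)\ge\eta n/4)\ge\eta^2/16$. Lemma 6 with $\epsilon=\eta^2/100$ proves the estimation claim.

Two caps of $\mathbb S$ with Euclidean radius $\delta\le1$ have total uniform measure at most $\delta^q$. Lemma 2 therefore gives
$$T(\rho_*)\ge\frac{\eta^2q}{40}\log\frac n{Cp}-\log2.$$
This implies the stated bound, because $q\ge p/2$ and $n/p\to\infty$. ∎

*Proof of (c):* Take $K=1$. By Lemma 4, $z^{\mathsf T}Qz=o_P(n)$. By Lemma 5, the nonnegative variable $-\log\det Q$ has mean at most $(2R+1)n$. Markov's inequality and the arithmetic-geometric mean inequality give $\operatorname{tr}Q\ge ne^{-(2R+1)/\epsilon}$ with probability at least $1-\epsilon$. Apply Lemma 6 with $\beta=e^{-(2R+1)/\epsilon}/2$. Its estimator does not depend on $\beta$ or $\epsilon$, and $\epsilon$ is arbitrary. ∎

The last statement of the theorem follows from (a) and from (b) applied along subsequences.

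## APPENDIX C
## PROOF OF THEOREM 2

### Upper bound

The estimator $\hat\theta=0$ has risk at most $\bar\rho^2$. This suffices if $\bar L<p$, since then $n_e\le2p/\bar\rho^2$. Otherwise, put
$$m=\lfloor\bar L/p\rfloor,\qquad n_0=\min(n,m),\qquad n_1=\min\big(n,\lfloor\sqrt{m\bar T/2}/\bar\rho^2\rfloor\big).$$

Using only the first $n_0$ rows, B can send $X+G$, and A can output $(X+G)^{\mathsf T}y/n_0$. The risk is $(2p+\rho^2)/n_0$, the task leakage is zero, and $I(X;\Pi\mid y)\le n_0p/2\le\bar L$.

If $n_1>m$, the entities instead run Algorithm 2 on the first $n_1$ rows. By Proposition 1, the risk is at most $3p/n_1$ and the task leakage is at most $\bar T$. Also $I(X;\Pi\mid y)\le mp\le\bar L$, because $(n_1+1)\bar\rho^2\le\sqrt{2m\bar T}\le mp$. Since $\max(n_0,n_1)\ge n_e/8$, the upper bound follows.

### Lower bound

When $n_e\ll n$, rare transcripts can dominate the expectations in Appendix B. We therefore compare tasks at a finite distance.

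Let $\gamma$ be the standard Gaussian law on $\mathbb R^n$, and let $W_2$ be the quadratic Wasserstein distance. For $|t|<1$, a pair of standard Gaussian vectors with coordinatewise correlation $t$ has density
$$\Phi_t(x,z)=(1-t^2)^{-n/2}\exp\frac{2t\langle x,z\rangle-t^2|x|^2-t^2|z|^2}{2(1-t^2)}$$
with respect to $\gamma\otimes\gamma$. For a law $g$, let $O_tg$ be the law of $tz+\sqrt{1-t^2}N$, where $z\sim g$ and $N\sim\gamma$ are independent. Its $\gamma$-density is $\int\Phi_t(\cdot,z)g(dz)$. We use three standard facts from [23].

**(F4)** (Talagrand's inequality.) $W_2^2(\nu,N(x,s^2I))\le2s^2D(\nu\|N(x,s^2I))$.

**(F5)** (Hypercontractivity.) An $\alpha$-correlated pair lies in $F\times F'$ with probability at most $(\gamma(F)\gamma(F'))^{1/(1+|\alpha|)}$.

**(F6)** (De Bruijn's identity.) Let $J(\nu)=\int|\nabla\log(d\nu/d\gamma)|^2d\nu$. For $\nu$ with finite second moment and $s>0$, the derivative of $D(O_{e^{-s}}\nu\|\gamma)$ in $s$ is $-J(O_{e^{-s}}\nu)$, and $J(O_{e^{-s}}\nu)$ is nonincreasing in $s$.

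From now on, $\rho=\bar\rho/2$ and $\rho_*=\bar\rho$, so that $\kappa^2\ge3\bar\rho^2/8$ in Lemma 3. Let $g_H$ be the conditional law of $z$ given $H$, in a version defined for every value of $H$. Let $\varphi_H$ be the $\gamma$-density of $O_\kappa g_H$. Task privacy forces this density to be nearly flat.

*Lemma 7:* For each $\epsilon\in(0,1)$, there are $c_\epsilon,C_\epsilon>0$ such that $T(\rho_*)\le\bar T$ and $1\le\bar T\le c_\epsilon p$ imply
$$\mathbb P\big(\varphi_H(X'v)>e^{C_\epsilon\bar T}\big)\le\epsilon.$$

*Proof:* For $w\in\mathbb S$, let $\varphi_w=\varphi_{(w,Xw,\Pi)}$ and $\iota(w)=\log\varphi_w(X'w)$. B can compute the function $\iota$. Let $v'$ be an independent uniform point of $\mathbb S$, and put $\alpha=\langle v,v'\rangle$.

Condition on $(v,v',X,\Pi)$. By Lemmas 1 and 3, the pair $(X'v,X'v')$ has density $(x,x')\mapsto\varphi_v(x)$ relative to an $\alpha$-correlated pair. Markov's inequality gives $\gamma(\varphi_w\ge e^j)\le e^{-j}$ for every $w$. If $|\alpha|\le1/2$ and $j\ge0$, (F5) therefore bounds the conditional probability of $\{j\le\iota(v)<j+1,\ \iota(v')\ge j\}$ by
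$$e^{j+1}e^{-4j/3}=e^{1-j/3}.$$

Let $\omega$ be the uniform measure of $\{w:\iota(w)\ge\iota(v)\}$. Sum over integers $j\ge k$ and use $\mathbb P(|\alpha|>1/2)\le2e^{-p/8}$. For every integer $k\ge0$, this gives
$$\mathbb E[\omega\,\mathbf 1\{\iota(v)\ge k\}]\le10e^{-k/3}+2e^{-p/8}.$$
If $v$ were independent of B's view, $\{\omega\le\delta\}$ would have probability at most $\delta$. With $\delta=e^{-4\bar T/\epsilon}$, Lemma 2 gives $\mathbb P(\omega\le\delta)\le\epsilon/2$. Thus
$$\mathbb P(\iota(v)\ge k)\le\epsilon/2+(10e^{-k/3}+2e^{-p/8})e^{4\bar T/\epsilon}.$$
This is at most $\epsilon$ once $k/\bar T$ and $p/\bar T$ exceed a constant depending only on $\epsilon$. ∎

*Lemma 8:* Let $\varphi$ be the $\gamma$-density of $O_\kappa g$, and let $F=\{\varphi\le e^k\}$ with $k\ge0$. Suppose that $g(\mathcal A)\ge1/2$ and that $N(\kappa z,(1-\kappa^2)I)$ gives $F$ probability at least $1/2$ for each $z\in\mathcal A$. Then $g_{\mathcal A}=g(\cdot\mid\mathcal A)$ satisfies $W_2^2(O_\kappa g_{\mathcal A},\gamma)\le4k+12\log2$.

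*Proof:* Condition each of these Gaussian laws on $F$, and let $\nu$ be their mixture under $g_{\mathcal A}$. Applying (F4) for each $z$ gives $W_2^2(\nu,O_\kappa g_{\mathcal A})\le2\log2$. The $\gamma$-density of $\nu$ is at most $4\varphi\mathbf 1_F\le4e^k$, so (F4) also gives $W_2^2(\nu,\gamma)\le2(k+\log4)$. The triangle inequality completes the proof. ∎

*Lemma 9:* Let $0<\kappa<1$ and $0<t\le\kappa/4$. If $W_2^2(f,\gamma)\le m$ and $W_2^2(O_\kappa g,\gamma)\le\tau$, then
$$\max_\pm\iint\Phi_{\pm t}\,df\,dg\ \ge\ \exp\Big\{-t^2m-\frac{12t^2}{\kappa^2}\big(\tau+\sqrt{m\tau}\big)\Big\}.$$

*Proof:* Put $\kappa_1=\kappa/2$, $s=t/\kappa_1\le1/2$, and $\nu=O_{\kappa_1}g=O_{1/2}O_\kappa g$. Adding the same noise to both sides of a coupling shows that $W_2^2(\nu,\gamma)\le\tau$. Convexity of relative entropy over an optimal coupling gives $D(O_{1/\sqrt2}O_\kappa g\|\gamma)\le\tau/2$. By (F6), $J(\nu)\le\tau/\log2\le2\tau$.

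Construct two tuples of random vectors:

- $(x_0,x)$, with $x_0\sim\gamma$ and $x\sim f$, such that $a=x-x_0$ satisfies $\mathbb E|a|^2\le m$.
- $(w_0,w,z)$, with $z\sim g$, $w=\kappa_1z+(1-\kappa_1^2)^{1/2}N$, and $w_0\sim\gamma$, such that $b=w-w_0$ satisfies $\mathbb E|b|^2\le\tau$. We take $w_0$ independent of $z$ given $w$.

Start with the tuples independent, and let $\mathbb E_s$ denote expectation after reweighting by $\Phi_s(x_0,w_0)$. Each tuple keeps its law, $(x_0,w_0)$ becomes $s$-correlated, and $x,\ x_0,\ w_0,\ (w,z)$ form a Markov chain in this order.

Averaging $\Phi_s(x_0,w)$ over $w$ given $z$ yields $\Phi_t(x_0,z)$. Hence
$$\iint\Phi_t\,df\,dg=\mathbb E_s\Big[\frac{\Phi_s(x_0,w)}{\Phi_s(x_0,w_0)}\cdot\frac{\Phi_t(x,z)}{\Phi_t(x_0,z)}\Big].$$
By Jensen's inequality, the logarithm of this quantity is at least
$$\frac{\mathbb E_s[2s\langle x_0,b\rangle-2s^2\langle w_0,b\rangle-s^2|b|^2]}{2(1-s^2)}+\frac{\mathbb E_s[2t\langle a,z\rangle-2t^2\langle a,x_0\rangle-t^2|a|^2]}{2(1-t^2)}.$$
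The Markov property gives $\mathbb E_s\langle x_0,b\rangle=s\mathbb E\langle w_0,b\rangle$ and $\mathbb E_s\langle a,w_0\rangle=s\mathbb E\langle a,x_0\rangle$. Therefore
$$\log\iint\Phi_t\,df\,dg\ge-s^2\tau-t^2m+\frac{t\,\psi(s)}{1-t^2},\qquad \psi(s)=\mathbb E_s\langle a,z-\kappa_1w_0\rangle. \tag{4}$$
The same bound holds with $(t,s)$ replaced by $(-t,-s)$.

Write $\psi(s)=\mathbb E_s\langle\bar a(x_0),\zeta(w_0)\rangle$, where $\bar a=\mathbb E[a\mid x_0]$ and $\zeta=\mathbb E[z-\kappa_1w_0\mid w_0]$. Differentiating the density of $\nu$ gives
$$\mathbb E[z\mid w]=\kappa_1w+\frac{1-\kappa_1^2}{\kappa_1}\nabla\log\frac{d\nu}{d\gamma}(w).$$
It follows that $\|\zeta\|_{L^2}\le\kappa_1\sqrt\tau+\sqrt{2\tau}/\kappa_1\le2\sqrt\tau/\kappa_1$.

In terms of Hermite components, $\psi(s)=\sum_{k\ge0}s^k\langle\bar a_k,\zeta_k\rangle_{L^2(\gamma)}$. The even terms cancel in $\psi(s)-\psi(-s)$, so
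$$|\psi(s)-\psi(-s)|\le2s\|\bar a\|_{L^2}\|\zeta\|_{L^2}\le4s\sqrt{m\tau}/\kappa_1.$$
The average of the two versions of (4) is thus at least $-t^2m-s^2(\tau+3\sqrt{m\tau})$. Substituting $s=2t/\kappa$ proves the lemma. ∎

*Completion of the proof:* Fix a protocol that meets both budgets, and let $\delta$ be the supremum of its risk over levels in $[0,\bar\rho]$. Put $m=\bar L/q$ and
$$t^2=\frac{c_1}{m+(\bar T+\sqrt{m\bar T})/\bar\rho^2},$$
where $c_1$ is a small universal constant. Since $t^2\le c_1\bar\rho^2$, we may assume that $t\le\kappa/4$ and $\rho^2+t^2\le\bar\rho^2$.

Let $e$ be a uniform unit vector in $v^\perp$. Let $\mathbb P_0$ be the law of an honest run with task $\theta=\rho v$, together with $e$. Let $\mathbb P_\pm$ be the corresponding law when the labels are generated from $\theta_\pm=\theta\pm t\sigma e$. Each $\theta_\pm$ is uniform on a sphere of radius at most $\bar\rho$. Keeping the definition $z=(y-X\theta)/\sigma$, we have
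$$d\mathbb P_\pm/d\mathbb P_0=\Phi_{\pm t}(Xe,z). \tag{5}$$

Let $\mathcal E=\{|\langle\hat\theta-\theta,e\rangle|\le t\sigma/2\}$. Under each of the three laws, $e$ is independent of $\hat\theta$ given the true task. By rotation invariance, the conditional second-moment matrix of $e$ has norm at most $\max(1/q,\ t^2\sigma^2/\rho^2)$. Markov's inequality therefore bounds each of $\mathbb P_0(\mathcal E^c)$, $\mathbb P_+(\mathcal E)$, and $\mathbb P_-(\mathcal E)$ by
$$4\delta/\min(qt^2\sigma^2,\rho^2). \tag{6}$$
Suppose, for a contradiction, that (6) is at most $0.01$.

Apply Lemma 7 with $\epsilon=0.01$, and put $k=C_\epsilon\bar T$. Call $z$ *good* if $N(\kappa z,(1-\kappa^2)I)$ gives $\{\varphi_H\le e^k\}$ probability at least $1/2$. By Lemma 3 and Markov's inequality, $z$ is good with $\mathbb P_0$-probability at least $0.98$. Given $(H,e)$, let $\mathcal A$ be the set of good $z$ for which $\mathcal E$ holds. Then $g_H(\mathcal A)\ge1/2$ with probability at least $0.94$.

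Let $f$ be the law of $Xe$ given $(H,e)$ under $\mathbb P_0$. Complete $e$ to a uniformly random orthonormal basis of $v^\perp$. Given $v$, $u$, and this basis, the images of the basis vectors under $X$ are independent. Superadditivity of mutual information for independent inputs, symmetry, and Lemma 1 give
$$\mathbb E_0D(f\|\gamma)=I(Xe;\Pi\mid v,u,e)\le\bar L/q=m.$$
By (F4), $W_2^2(f,\gamma)\le20m$ with probability at least $0.9$.

Both events hold with probability at least $0.8$. On their intersection, Lemma 8 allows us to apply Lemma 9 to $f$ and $g_H(\cdot\mid\mathcal A)$ with $\tau=C\bar T$. For small enough $c_1$,
$$\sum_\pm\iint_{z\in\mathcal A}\Phi_{\pm t}\,df\,dg_H\ge\tfrac12e^{-Cc_1}\ge\tfrac14.$$
By Lemma 1, $Xe$ and $z$ are independent given $(H,e)$ under $\mathbb P_0$. Hence (5) yields $\mathbb P_+(\mathcal E)+\mathbb P_-(\mathcal E)\ge0.2$, a contradiction.

We conclude that $\delta\ge c\min(qt^2,\bar\rho^2)$. Since $\bar T\le p$ and $q\ge p/2$, this gives
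$$\delta\ge c\min\Big\{\bar\rho^2,\ \frac{p}{\bar L/p+\bar\rho^{-2}\sqrt{\bar L\bar T/p}}\Big\}.$$
Lemma 4 also gives $\delta\ge\min\{\rho^2/4,\ \sigma^2q/(4n)\}$. The larger of these two bounds proves the theorem. ∎

## APPENDIX D
## PROOF OF PROPOSITION 1

*Proof:* The output is $(X^{\mathsf T}y+\sqrt n\,G^{\mathsf T}a)/n$. It is unbiased, with risk $(2p+\rho^2)/n$.

The matrix $Y$ is independent of $(v,X)$ given $y$. A channel with additive Gaussian noise of variance $n$ conveys at most $1/(2n)$ times the expected squared norm of its input. The two data-leakage bounds therefore follow from
$$\mathbb E|Y^{\mathsf T}X_\perp|^2=mnq,\qquad \mathbb E|Y^{\mathsf T}X|^2=mnp+n(n+1)\rho^2.$$

Whatever its strategy, B receives only $Y$. Given $\theta$, the pair $(X,Y)$ has density $\mathbb E_a\Phi_\rho(Xv,Ya)$ relative to independent standard Gaussian matrices, where $a$ is uniform on the unit sphere of $\mathbb R^m$. Let $a'$ be an independent copy of $a$, and put $\alpha=\langle a,a'\rangle$. The second moment of this density is
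$$\mathbb E\,\Phi_{\rho^2}(Ya,Ya')=\mathbb E(1-\rho^2\alpha)^{-n},$$
because the Hermite expansion contributes $\sum_k(\rho^2\alpha)^k$ for each row. The logarithm of this second moment bounds the relative entropy from the reference law, and hence bounds $I(\theta;X,Y)$.

Finally, use $-\log(1-x)\le x+x^2$ for $|x|\le1/2$, and $\mathbb Ee^{\lambda\alpha}\le e^{\lambda^2/(2m)}$. Since $m\le n$,
$$T(\rho)\le n\rho^4+\frac{n^2\rho^4}{2m}\le\frac{3n^2\rho^4}{2m}.\qquad∎$$
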